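# Supercritical Spikes Invisible to Stable Eigenvalue Tests in a Doubly Sparse Deformed Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dumitriu, Flynn and Wang proved the BBP transition for sparse spikes in sparse Wigner noise of mean degree $nq\gg\log n$. They expected that, at lower degrees, the outliers of the noise would defeat spectral methods. We determine what the eigenvalues reveal there, assuming symmetric sub-Gaussian noise weights and $q\to0$. Our lower bounds cover all eigenvalue tests that are stable in a distance controlling every eigenvalue and every smooth linear statistic.

Fix $\theta>1$ and $\delta>0$. If $1\ll nq\le(1-\delta)\log n/I(1+\theta^2)$, for an explicit rate function $I$, a pair of spikes of strengths $\theta$ and $-\theta$ is invisible to all such tests. In the same range, a single spike of strength $\theta$ is invisible to those that use only the positive eigenvalues, or only the singular values. The constant is sharp for bounded weights. Nevertheless, comparing the two ends of the spectrum detects and locates that single spike whenever $nq\to\infty$. For one positive spike, Gaussian weights and $nq$ bounded below, consistent stable detection is possible exactly when $\theta>1$ and $nq\to\infty$.

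## 1 Introduction

### 1.1 Overview

**Spikes in Sparse Noise.** A rank-one perturbation of strength $\theta>0$ moves the top eigenvalue of a Wigner matrix to $\theta+1/\theta$ when $\theta>1$, and leaves it at $2$ otherwise. This is the Wigner form of the transition of Baik, Ben Arous and Péché [BBP05]. Dumitriu, Flynn and Wang [DFW26a] proved it when the spikes have density $p\gg1/n$ and the noise has density $q\gg\log n/n$.

**Spurious Outliers.** At degrees of order $\log n$ or less, heavy rows of the noise can create outliers of their own. Section 5.1 of [DFW26a] predicts that these cannot be told apart from the outlier of a spike, so that a non-spectral method is needed. This suggests the question we study:

> *Once the noise has outliers, which spikes can still be seen in the eigenvalues?*

**Mirror Symmetry.** The answer is governed by the reflection $x\mapsto-x$. Sparse noise is locally a tree, so its outliers balance between the two ends of the spectrum, and a single spike breaks this balance. In the other direction, we show that the noise can imitate *every* reflection-symmetric change of the spectrum within the reach of its heavy rows.

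**Informal Result.** Let the noise weights be symmetric and sub-Gaussian, with $1\ll nq\lesssim\log n$. Suppose that no spike exceeds in modulus an explicit threshold $\bar\theta\ge1$, which is infinite when $nq\ll\log n$. For stable tests, observing the spectrum gives the same optimal error as observing
$$\sum_i\theta_i^\ell+\sqrt{2\ell}\,Z_\ell,\qquad \ell=1,3,5,\dots,$$
with independent standard Gaussians $Z_\ell$. In particular, spikes with $|\theta_i|\geq1$ are identifiable exactly up to cancelling pairs $(\theta,-\theta)$.

The prediction of [DFW26a] is therefore correct for the upper end of the spectrum and incorrect for the spectrum as a whole.

**Method.** A row of squared norm $1+\theta^2$ shifts the whole spectrum as two spikes $\pm\theta$ do, and planting such a row hardly changes the law of the noise. The shifts that leave the law of the spectrum asymptotically unchanged form a closed group. A closed group containing a smooth curve through the origin contains its linear span, which yields all the symmetric shifts. The remaining information is identified by a central limit theorem conditional on the absolute values of the noise entries.

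### 1.2 Literature Review

**Outliers.** Tikhomirov and Youssef [TY21] and Alt, Ducatez and Knowles [ADK21] located the outliers caused by heavy rows. The idea that a heavy row acts as a rank-two spike with opposite eigenvalues appears as a heuristic in the introduction of [TY21], which asks whether it can be developed. We turn it into a statement about the law of the entire spectrum. The recent BBP theorem of [GHLZ26] treats inhomogeneous noise under a sharp logarithmic condition that excludes noise outliers. Bounded degrees are studied by the replica method in [ASV25].

**Tests.** For Gaussian orthogonal noise, the lower bound for eigenvalue tests in [MRZ15] rests on rotational invariance. Optimal linear statistics for dense noise appear in [CL19].

The closest work on our positive result is by Banerjee and Ma [BM17]. They showed that odd Chebyshev statistics detect a stochastic block model above its threshold at any diverging degree, and the idea of using odd statistics is theirs. Theorem 5 adapts it to additive spikes and to smooth functions of the outliers alone. Below the threshold their odd test has less power than the likelihood ratio test, and they do not show that this loss is necessary. Our main contribution is the lower bounds, which cover nonlinear tests and supercritical spikes. To our knowledge they are new.

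The expansion in cycles follows [AZ06, BM17]. Passing from polynomials to smooth functions through a variance bound is standard; see [ST12]. The algorithms of [DFW26b] read the entries of the matrix, so our lower bounds do not apply to them.

### 1.3 Notation

Eigenvalues $\lambda_i(Y)$ are in decreasing order, and $N_Y(x)=\#\{i:\lambda_i(Y)>x\}$. The matrix $|Y|$ has entries $|Y_{xy}|$. We write $\rho$ for the semicircle law on $[-2,2]$, $c_j$ for its moments, and $\Phi$ for the standard normal distribution function. We set $\chi_t(x)=e^{itx}$. Limits of random quantities are in probability unless stated otherwise.

## 2 Model Setup

### 2.1 The Spikes

Let $\Theta=(\theta_1,\dots,\theta_r)$ be a fixed list of nonzero real numbers. The empty list gives the null model.

**Assumption 1.** The coordinates of $v_1,\dots,v_r\in\mathbb R^n$ are independent. Each is a Bernoulli$(p)$ variable times an independent centered, unit-variance, uniformly sub-Gaussian variable. Moreover, $np\to\infty$.

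Put $u_i=v_i/\sqrt{np}$. Chebyshev's inequality gives $\langle u_i,u_j\rangle\to\delta_{ij}$. We use nothing else about the spikes, apart from their independence from the noise.

### 2.2 The Noise

**Assumption 2.** The symmetric matrices $W$ and $A$ have jointly independent entries on and above the diagonal. The entries of $A$ are Bernoulli$(q)$, with $q\to0$. The off-diagonal and diagonal entries of $W$ are copies of fixed variables $\omega$ and $\omega_0$. Both are symmetrically distributed and sub-Gaussian, with variances $1$ and $2$.

Symmetry of the weights is not assumed in [DFW26a]. It holds for Gaussian and Rademacher weights.

### 2.3 The Model

With $d=nq$ and the spikes independent of the noise, set
$$H=\frac{1}{\sqrt d}\,W\odot A,\qquad X=H+\sum_{i=1}^r\theta_iu_iu_i^T .$$
Assumptions 1 and 2 are in force throughout.

### 2.4 The Tasks

A lower bound for eigenvalue tests must limit their precision. For Rademacher weights, $\sqrt{d/2}\operatorname{tr}H$ is an integer, so exact eigenvalues reveal arbitrarily weak spikes with Gaussian coordinates.

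Let $\mathcal F$ be the Hilbert space of real functions, modulo constants, with norm
$$\|f\|^2=\frac1{2\pi}\int|\widehat{f'}(t)|^2(1+t^2)^3\,dt .$$
Encode the spectrum of $Y$ as $\mathsf S(Y)=\sum_i(\delta_{\lambda_i(Y)}-\delta_0)\in\mathcal F^*$. The resulting distance is
$$\operatorname{dist}(Y,Y')=\sup_{\|f\|\le1}|\operatorname{tr}f(Y)-\operatorname{tr}f(Y')| .$$
The traces are *not* divided by $n$, and
$$\min\{1,\max_i|\lambda_i(Y)-\lambda_i(Y')|\}\le C\operatorname{dist}(Y,Y')^{2/7}.\tag{2.1}$$
Indeed, the difference of traces is $\int f'\,(N_Y-N_{Y'})$. If $\lambda_i(Y)-\lambda_i(Y')\ge\delta$ with $\delta\le1$, then $N_Y-N_{Y'}\ge1$ on an interval of length $\delta$. Taking $f'$ to be a bump on that interval gives distance at least $c\delta^{7/2}$.

**Definition (Stable test).** A test of $\Theta$ against $\Theta'$ with margin $\epsilon>0$ is a Borel set $S\subset\mathcal F^*$, which may depend on $n$. Its error is
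$$\mathbb P_\Theta(\mathsf S(X)\notin S)+\mathbb P_{\Theta'}(\mathsf S(X)\in S^\epsilon),$$
where $S^\epsilon$ is the open $\epsilon$-neighborhood of $S$. The infimum over $S$ is $\operatorname{err}_n(\epsilon)$.

Error $1$ corresponds to guessing. By (2.1), the top-eigenvalue test of [DFW26a] has vanishing error with a fixed margin whenever $d\gg\log n$ and some $\theta_i>1$.

## 3 Main Results

**Assumption 3.** We have $d\to\infty$ and $d/\log n\to b\in[0,\infty)$.

For $\alpha\ge1$, let
$$I(\alpha)=\sup_{s\ge0}\{s\alpha-\mathbb Ee^{s\omega^2}+1\}.$$
This is the large deviation rate of a squared row norm, as in [AB23]. It is convex, positive for $\alpha>1$, and at most $\alpha\log\alpha-\alpha+1$ by Jensen's inequality. Hence it increases continuously from $0$ to $\infty$. Define $\theta_*>0$ by
$$b\,I(1+\theta_*^2)=1,$$
with $\theta_*=\infty$ if $b=0$. Put $\bar\theta=\max\{1,\theta_*\}$ and $\bar\lambda=\bar\theta+1/\bar\theta$.

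**Theorem 1 (Optimal Error).** Under Assumption 3, suppose all entries of $\Theta$ and $\Theta'$ have modulus at most $\bar\theta$. Set
$$\pi_\ell=\sum_i\theta_i^\ell-\sum_i(\theta_i')^\ell,\qquad \Delta^2=\sum_{\ell\text{ odd}}\frac{\pi_\ell^2}{2\ell}\in[0,\infty].$$
Then $\liminf_n\operatorname{err}_n(\epsilon)\ge2\Phi(-\Delta/2)$ for every $\epsilon>0$, and
$$\lim_{\epsilon\downarrow0}\limsup_n\operatorname{err}_n(\epsilon)=2\Phi(-\Delta/2).$$

**Corollary 2 (Invisible Pairs).** In Theorem 1, cancel all pairs $(\theta,-\theta)$ within each list. If the reduced lists agree up to order, the two models can be coupled so that their distance tends to $0$. The limiting error is $0$ exactly when the reduced lists differ in an entry of modulus at least $1$.

**Proof.** For odd $\ell$ we have $\pi_\ell=\sum_{s>0}m_ss^\ell$, where $m_s$ is the difference of the signed multiplicities of $\pm s$. The largest $s$ with $m_s\neq0$ dominates, so $\Delta=\infty$ exactly when that $s$ is at least $1$. If all $m_s$ vanish, the error tends to $1$ at every margin, and Strassen's theorem (Section 6.1) gives the coupling. ∎

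Let $\mathcal F_+$ consist of the $f\in\mathcal F$ that are constant on $(-\infty,0]$, and let $\mathcal F_{\rm ev}$ consist of the even $f$. Restricting $\mathsf S(X)$ to these spaces amounts to observing the positive eigenvalues and the singular values, respectively.

**Theorem 3 (One End Is Not Enough).** Under Assumption 3, suppose all $|\theta_i|\le\bar\theta$.

(a) Consider tests against the null for which membership in $S$ depends only on the restriction to $\mathcal F_+$, or only on the restriction to $\mathcal F_{\rm ev}$. Their least error tends to $1$ at every margin.

(b) If $r=1$ and $1<\theta_1<\theta_*$, then $X$ can be coupled with a null matrix $\tilde H$ so that
$$\sum_{i=1}^n\big|\max\{\lambda_i(X),2\}-\max\{\lambda_i(\tilde H),2\}\big|\to0 .$$

**Proposition 4 (Sharpness).** Under Assumption 3, suppose $\omega$ and $\omega_0$ are bounded and some $|\theta_i|>\bar\theta$. Then thresholding $\|X\|$ distinguishes $\Theta$ from the null with a fixed margin and vanishing error. If that $\theta_i$ is positive, so does thresholding $\lambda_1(X)$.

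The next result needs no comparison between $d$ and $\log n$.

**Theorem 5 (Mirror BBP).** Let $d\to\infty$. For every odd $f\in\mathcal F$ that vanishes on $[-2,2]$,
$$\operatorname{tr}f(X)\to\sum_{i:|\theta_i|>1}f(\theta_i+1/\theta_i).$$

For one positive spike, choose such an $f$ strictly increasing on $[2,\infty)$. Then $\inf\{x\ge2:f(x)\ge\operatorname{tr}f(X)\}$ converges to $\theta+1/\theta$ if $\theta>1$, and to $2$ otherwise. This statistic replaces the top eigenvalue at every diverging degree.

**Theorem 6 (Two Barriers).** In testing $\Theta$ against the null, $\liminf_n\operatorname{err}_n(\epsilon)>0$ for every $\epsilon>0$ in each of these cases:

(a) $d\to\infty$ and all $|\theta_i|\le1$;

(b) $d\to d_0\in(0,\infty)$ and $\omega_0$ has full support.

**Corollary 7.** Take Gaussian weights, one spike of strength $\theta>0$, and $\liminf nq>0$. Some fixed margin allows vanishing error against the null if and only if $\theta>1$ and $nq\to\infty$.

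**Proof.** For sufficiency, threshold the statistic of Theorem 5, which is a bounded linear functional of $\mathsf S(X)$. For necessity, apply Theorem 6 along a subsequence. ∎

## 4 Numerical Illustration

These values come from the formulas above, not from simulations. For $\theta>1$, the pair $(\theta,-\theta)$ is invisible when $b\le1/I(1+\theta^2)$. The table lists this bound.

| Weights | $I(\alpha)$ | $\theta\downarrow1$ | $\theta=2$ | $\theta=3$ |
|---|---|---|---|---|
| Rademacher | $\alpha\log\alpha-\alpha+1$ | 2.59 | 0.247 | 0.071 |
| Gaussian | $\frac\alpha2-\frac32\alpha^{1/3}+1$ | 9.08 | 1.07 | 0.361 |

For one spike with $0<\theta<1$, tested against the null, Theorem 1 gives $\Delta^2=\frac14\log\frac{1+\theta^2}{1-\theta^2}$. At $\theta=0.9$ the optimal error is $0.707$.

## 5 Future Directions

Three questions remain. We prove that $\bar\theta$ is sharp only for bounded weights. For $nq\gg\log n$ we find the threshold, but not the optimal error below it. Finally, our conditioning argument does not cover asymmetric weights.

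## 6 Preliminary Lemmas

From Section 6.2 to the end of Section 6, we assume $d\to\infty$.

### 6.1 Chebyshev Modes and Comparison of Laws

Define
$$T_\ell(2\cos\phi)=2\cos\ell\phi,\qquad a_\ell(f)=\frac1\pi\int_0^\pi f(2\cos\phi)\cos\ell\phi\,d\phi .$$
Then $f=a_0(f)+\sum_{\ell\ge1}a_\ell(f)T_\ell$ on $[-2,2]$. The first three derivatives of $f\in\mathcal F$ are bounded by $C\|f\|$, so $\|a_\ell\|\le C\ell^{-3}$ for $\ell\geq1$.

The reflection $f\mapsto f(-\,\cdot)$ is an isometry, and it splits $\zeta\in\mathcal F^*$ into even and odd parts $\zeta^{\rm ev}+\zeta^{\rm odd}$. We say that $\zeta$ is supported in an interval if it annihilates all functions constant there. A compactly supported $\zeta$ acts on all smooth functions and is determined by its values on polynomials. Plancherel's theorem gives
$$\|\zeta\|^2=\frac1{2\pi}\int\frac{|\zeta(\chi_t)|^2}{t^2(1+t^2)^3}\,dt .\tag{6.1}$$
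This also holds when $\zeta(f)=\int f'\,d\xi$ for a finite signed measure $\xi$.

The effect of a spike will be
$$\Sigma_\theta=\begin{cases}\sum_{\ell\ge1}\theta^\ell a_\ell,&|\theta|\le1,\\[2pt] \delta_{\theta+1/\theta}-a_0-\sum_{\ell\ge1}\theta^{-\ell}a_\ell,&|\theta|>1,\end{cases}\qquad\Sigma_\Theta=\sum_i\Sigma_{\theta_i}.$$
The curve $\theta\mapsto\Sigma_\theta$ is continuous and piecewise $C^1$ in $\mathcal F^*$. The reflection of $\Sigma_\theta$ is $\Sigma_{-\theta}$, and $\Sigma_\theta(T_\ell)=\theta^\ell$ in both cases.

For large $z$, put $w=\sum_jc_jz^{-j-1}$, so that $z=w+1/w$. From $\log(z-x)=-\log w-\sum_{\ell\geq 1} w^\ell T_\ell(x)/\ell$ we obtain
$$\Sigma_\theta(\log(z-\cdot))=\log(1-\theta w),\qquad(a_0-\delta_0)(\log(z-\cdot))=-\log(zw).\tag{6.2}$$

For random elements of $\mathcal F^*$, set
$$D_\epsilon(\zeta,\zeta')=\sup_S\{\mathbb P(\zeta\in S)-\mathbb P(\zeta'\in S^\epsilon)\}.$$
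For the spectra of two models, this equals $1-\operatorname{err}_n(\epsilon)$. It is symmetric, invariant under common translations, jointly convex in the two laws, and at most the total variation distance. It also satisfies
$$D_{\epsilon+\epsilon'}(\zeta,\zeta'')\le D_\epsilon(\zeta,\zeta')+D_{\epsilon'}(\zeta',\zeta'').$$
Write $\zeta_n\simeq\zeta_n'$ if $D_\epsilon(\zeta_n,\zeta_n')\to0$ for every $\epsilon>0$. By Strassen's theorem [Str65], this holds exactly when there are couplings with $\|\zeta_n-\zeta_n'\|\to0$.

### 6.2 Closed Walks

Set $F(f)=\operatorname{tr}f(H)-\mathbb E[\operatorname{tr}f(H)\mid|H|]$. For $\ell=1$ and $\ell\ge3$, let
$$\Gamma_\ell=\sum_{x_1,\dots,x_\ell\text{ distinct}}H_{x_1x_2}\cdots H_{x_\ell x_1}.$$
Loops count as edges and as cycles of length one. Sums over $\ell\ne2$ begin at $\ell=1$.

**Lemma 8.** Fix $j$.

(a) $(H^j)_{11}\to c_j$ in $L^2$.

(b) $F(x^j)-\sum_{\ell\ne2}a_\ell(x^j)\Gamma_\ell\to0$ in $L^2$.

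(c) Let $R_e$ be the total weight of the closed walks of length $j$ that use the edge $e$ an odd number of times, and at least three times. Then $\sum_e\mathbb ER_e^2\to0$.

(d) Given $|H|$, the conditional law of finitely many $\Gamma_\ell$ converges weakly, in probability, to that of independent $N(0,2\ell)$ variables.

**Proof.** Odd moments of $H_e$ vanish, and $\mathbb EH_e^{2k}=O(n^{-1}d^{1-k})$. Consider a family of walks whose union has $\mathsf v$ vertices and $\mathsf e$ edges, with even total multiplicities $m_e$. Summed over labelings, it contributes
$$O\big(n^{\mathsf v-\mathsf e}d^{-\sum_e(m_e/2-1)}\big).\tag{6.3}$$

For (a), fixing the root removes a factor $n$. Only trees with all $m_e=2$ survive. A closed walk on a tree uses each edge an even number of times, so the two walks in the second moment are edge-disjoint. The first two moments therefore tend to $c_j$ and $c_j^2$.

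For (b), $F(x^j)$ is the sum over closed walks with a nonempty set of odd edges. That set has even degrees, so it contains a cycle. Two walks correlate only if their odd sets agree. Their union is then connected, with $\mathsf v\le\mathsf e$. By (6.3), only unicyclic unions with all $m_e=2$ survive. Each walk then goes once around the common cycle, making excursions along its own trees.

Let $k_{j,\ell}$ count the shapes of such a walk with cycle length $\ell$. Marking a cycle step and rotating the walk to start there gives
$$\ell\,k_{j,\ell}=j\cdot\#\{\ell\text{-tuples of plane trees with }(j-\ell)/2\text{ edges in total}\}=\ell\binom j{(j-\ell)/2}.$$
Thus $k_{j,\ell}=a_\ell(x^j)$. Each pair of shapes contributes $2\ell$ in the limit. For $\ell\ge3$ this counts the identifications of the two cycles, and for $\ell=1$ it is $\mathbb E\omega_0^2$. Consequently
$$\mathbb EF(x^j)^2\to\sum_{\ell\neq2}2\ell k_{j,\ell}^2,\qquad\mathbb EF(x^j)\Gamma_\ell\to2\ell k_{j,\ell},\qquad\mathbb E\Gamma_\ell\Gamma_{\ell'}\to2\ell\delta_{\ell\ell'},$$
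which proves (b). In (c), the same pairs of walks occur with some $m_e\ge6$, so the sum is $O(d^{-2})$.

For (d), let $H'$ have the same absolute values as $H$ and independent signs. Expand a joint moment of the $\Gamma_\ell(H)$ and $\Gamma_\ell(H')$. Every component of the union contains a cycle. By (6.3), a term survives only if each component is a single cycle covered by exactly two factors. Independence of the signs forces those factors to come from the same matrix. This is Wick's formula for two independent Gaussian families.

For bounded continuous $\varphi$, we have $\mathbb E(\mathbb E[\varphi(\Gamma)\mid|H|])^2=\mathbb E\varphi(\Gamma(H))\varphi(\Gamma(H'))$. Hence the conditional expectation converges in $L^2$ to its Gaussian value. ∎

**Lemma 9.** If $u,u'$ are independent of $H$ and have norms bounded in probability, then $u^TH^ju'-c_j\langle u,u'\rangle\to0$.

**Proof.** It suffices to treat deterministic unit vectors, with uniform bounds. The diagonal terms contribute an error of $L^2$ norm at most $\|(H^j)_{11}-c_j\|_{L^2}$. Conjugation by a diagonal sign matrix preserves the law of $H$, so the entries of $H^j$ above the diagonal are orthogonal in $L^2$. Their contribution has second moment at most $2\mathbb E(H^j)_{12}^2\le2\mathbb E(H^{2j})_{11}/(n-1)$. ∎

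### 6.3 Finite-Rank Shifts

**Lemma 10.** Let $K$ be a random symmetric matrix, $U$ a random $n\times r$ matrix, and $B$ a fixed symmetric $r\times r$ matrix. Suppose $U^TK^jU\to M_j$ for all $j\ge0$, where $M_j$ is deterministic and $\|M_j\|\le C^{j+1}$. Then
$$\mathsf S(K+UBU^T)-\mathsf S(K)\to\Sigma\quad\text{in }\mathcal F^*,$$
where $\Sigma$ is deterministic and compactly supported, and for large $z$
$$\Sigma(\log(z-\cdot))=\log\det\Big(\mathrm{Id}-B\sum_jM_jz^{-j-1}\Big).$$
Moreover, $\Sigma(f)=\int f'\,d\xi$, where the finite signed measure $\xi$ is the weak limit of $(N_{K+UBU^T}-N_K)\,dx$.

**Proof.** Diagonalizing $B$, write $UBU^T=\sum_i\beta_iy_iy_i^T$. Let $\mu_{i,s}$ be the spectral measure of $K+sUBU^T$ at $y_i$. Differentiating in $s$ gives
$$\operatorname{tr}f(K+UBU^T)-\operatorname{tr}f(K)=\int f'\,d\xi_n,\qquad\xi_n=\sum_i\beta_i\int_0^1\mu_{i,s}\,ds .\tag{6.4}$$
In particular, $\xi_n$ has density $N_{K+UBU^T}-N_K$.

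The $j$th moment of the positive measure $\int_0^1\mu_{i,s}\,ds$ is a fixed polynomial in the entries of $U^TK^kU$, $k\le j$. Expanding the $j$th power shows that its limit is at most $C_1^{j+1}$ in modulus. These measures therefore converge, weakly and in moments, to compactly supported limits. Dominated convergence in (6.1) gives convergence in $\mathcal F^*$.

To identify $\Sigma$, pass to the limit in each Laurent coefficient of
$$\log\det(z-K-UBU^T)-\log\det(z-K)=\log\det(\mathrm{Id}-BU^T(z-K)^{-1}U).\qquad∎$$

Lemmas 9 and 10, with (6.2), give
$$\mathsf S(X)-\mathsf S(H)\to\Sigma_\Theta .\tag{6.5}$$

### 6.4 A Conditional Central Limit Theorem

Put $\mathsf M_n=\mathbb E[\mathsf S(H)\mid|H|]$. It is even, because $H$ and $-H$ have the same conditional law. Let
$$\mathsf Z=\sum_{\ell\ne2}\sqrt{2\ell}\,Z_\ell a_\ell,$$
with independent standard Gaussians $Z_\ell$ that are independent of $H$.

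**Proposition 11.** We have $\mathsf S(H)\simeq\mathsf M_n+\mathsf Z$.

**Proof.** For an edge $e=\{x,y\}$, let $E_e$ have ones at $(x,y)$ and $(y,x)$ and zeros elsewhere. Put $K_e=H-H_eE_e$. Let $f$ be a linear combination of polynomials and exponentials $\chi_t$, and define $R_e(f)$ by
$$\tfrac12[\operatorname{tr}f(K_e+H_eE_e)-\operatorname{tr}f(K_e-H_eE_e)]=H_e\operatorname{tr}(E_ef'(K_e))+R_e(f).$$
The Poincaré inequality for the independent signs bounds $\mathbb E|F(f)|^2$ by the sum over $e$ of the second moments of the left side.

The matrix $K_e$ is independent of $H_e$, and has the law of $H$ given $A_e=0$. Therefore
$$\sum_e\mathbb E|H_e\operatorname{tr}(E_ef'(K_e))|^2\le\frac{2}{(1-q)n}\,\mathbb E\operatorname{tr}|f'|^2(H)\to2\int|f'|^2\,d\rho,$$
using Lemma 8(a).

For monomials, $\sum_e\mathbb E|R_e(f)|^2\to0$ by Lemma 8(c). For exponentials and $x\ne y$, Lemma 15 in the appendix gives
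$$|R_e(\chi_t)|\le2t^2(H_e^2+|t||H_e|^3)\int_0^1|(e^{istK_e})_{xy}|\,ds .$$
Unitarity and exchangeability give $\mathbb E|(e^{istK_e})_{xy}|^2\le C/n$. For a loop, Taylor's theorem gives $|R_e(\chi_t)|\le t^2H_e^2$. Summing over edges,
$$\sum_e\mathbb E|R_e(\chi_t)|^2\le C(t^4/d+t^6/d^2).$$
Since $R_e$ is linear in $f$, we conclude that
$$\mathbb E|F(\chi_t)|^2\le C(t^2+t^6),\qquad\limsup_n\mathbb E|F(f)|^2\le2\int|f'|^2\,d\rho .\tag{6.6}$$

Let $\mathsf Z_n^L=\sum_{\ell\le L,\ell\ne2}\Gamma_\ell a_\ell$, and let $P$ be the degree-$L$ Chebyshev truncation of $\chi_t$. Apply Lemma 8(b) to $P$ and (6.6) to $\chi_t-P$. The functions $T_\ell'/\ell$ are orthonormal in $L^2(\rho)$, so
$$\limsup_n\mathbb E|F(\chi_t)-\mathsf Z_n^L(\chi_t)|^2\le2\sum_{\ell>L}\ell^2|a_\ell(\chi_t)|^2 .$$
The first bound in (6.6), together with $|a_\ell(\chi_t)|\le2|t|$, allows us to integrate this in (6.1):
$$\limsup_n\mathbb E\|\mathsf S(H)-\mathsf M_n-\mathsf Z_n^L\|^2\le2\sum_{\ell>L}\ell^2\|a_\ell\|^2=O(L^{-3}).$$
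By Lemma 8(d) and the convexity and translation invariance of $D_\epsilon$, we may replace $\mathsf Z_n^L$ in $\mathsf M_n+\mathsf Z_n^L$ by the corresponding truncation of $\mathsf Z$. Now let $L\to\infty$. ∎

### 6.5 Shifts That the Noise Can Imitate

Define
$$\mathcal G=\{\zeta\in\mathcal F^*:\mathsf S(H)+\zeta\simeq\mathsf S(H)\}.$$
The properties of $D_\epsilon$ show that $\mathcal G$ is a closed additive subgroup of $\mathcal F^*$.

**Lemma 12 (Planting a Heavy Row).** Under Assumption 3, $\Sigma_\theta+\Sigma_{-\theta}\in\mathcal G$ for $0<\theta<\theta_*$.

**Proof.** Put $\alpha=1+\theta^2$, so that $bI(\alpha)<1$.

*Choice of a tilt.* Let $m_M(s)=\mathbb E[e^{s\omega^2};|\omega|\le M]$. For large $M$, there is $s_M>0$ with $m_M'(s_M)=\alpha$. As $M\to\infty$, these numbers decrease to a limit $s_\infty$. Monotone convergence gives
$$I_M:=s_M\alpha-m_M(s_M)+1\le s_M\alpha-m_M(s_\infty)+1\to s_\infty\alpha-\mathbb Ee^{s_\infty\omega^2}+1\le I(\alpha).$$
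Fix $M$ and $\kappa$ with $bI_M<\kappa<1$, and set $g(x)=e^{s_Mx^2}\mathbf 1_{|x|\le M}$. Define mean-one likelihood ratios
$$\Lambda_{xy}=\begin{cases}g(W_{xy}),&A_{xy}=1,\\ (1-q\,\mathbb Eg(\omega))/(1-q),&A_{xy}=0,\end{cases}\qquad\Lambda(x)=\prod_{y\ne x}\Lambda_{xy}.$$
Under the tilt $\Lambda(x)$, the off-diagonal entries of row $x$ remain independent. By Chebyshev's inequality, their squared norm tends to $\alpha$, and $d^{-1}\log\Lambda(x)\to I_M$.

*The tilt is undetectable.* It follows that $\bar\Lambda(x)=\Lambda(x)\mathbf 1_{\Lambda(x)\le n^\kappa}$ has mean tending to $1$ under the original law. Two distinct rows share one entry, so
$$\mathbb E\Big(\frac1n\sum_x\bar\Lambda(x)\Big)^2\le n^{\kappa-1}+\mathbb E\Lambda_{12}^2=1+o(1).$$
Thus $\frac1n\sum_x\Lambda(x)\to1$ in $L^1$. This average is the density obtained by tilting a uniformly chosen row.

Let $H'$ be obtained from $H$ by resampling the off-diagonal part of row and column $1$ from the tilted law. Spectra are invariant under permutations, so the laws of $\mathsf S(H')$ and $\mathsf S(H)$ are within $o(1)$ in total variation.

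*Effect on the spectrum.* With probability $1-o(1)$ we have $H_{11}=0$. Let $K$ be $H$ with its first row and column set to zero. Then $H'=K+\mathbf e_1y^T+y\mathbf e_1^T$, where $y$ is independent of $K$ and $\|y\|^2\to\alpha$.

Lemma 9, applied to the minor, shows that Lemma 10 applies with
$$U=[\mathbf e_1,y],\qquad B=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\sum_jM_jz^{-j-1}=\operatorname{diag}(1/z,\alpha w).$$
The limiting determinant is
$$1-\frac{\alpha w}z=\frac{(1-\theta w)(1+\theta w)}{zw}.$$
The same calculation applies to $H$, with $\alpha=1$. By (6.2),
$$\mathsf S(H')-\mathsf S(K)\to a_0-\delta_0+\Sigma_\theta+\Sigma_{-\theta},\qquad\mathsf S(H)-\mathsf S(K)\to a_0-\delta_0 .\tag{6.7}$$
Subtracting gives $\mathsf S(H)+\Sigma_\theta+\Sigma_{-\theta}\simeq\mathsf S(H')\simeq\mathsf S(H)$. ∎

**Lemma 13.** If a closed subgroup of $\mathcal F^*$ contains a continuous, piecewise $C^1$ curve $\zeta(s)$ with $\zeta(0)=0$, then it contains the closed linear span of the curve.

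**Proof.** At an interior point of differentiability, $N(\zeta(s+c/N)-\zeta(s))\to c\zeta'(s)$ for every real $c$. The subgroup therefore contains the closed span of the derivatives. That span contains $\zeta(s)=\int_0^s\zeta'$. ∎

**Proposition 14.** Under Assumption 3, $\mathcal G$ contains every even, compactly supported $\zeta\in\mathcal F^*$ that is supported in $[-\bar\lambda,\bar\lambda]$.

**Proof.** By Lemmas 12 and 13, $\mathcal G$ contains the closed span of $\{\Sigma_\theta+\Sigma_{-\theta}:0<\theta<\theta_*\}$. Suppose $f\in\mathcal F$ is annihilated by this family.

For small $\theta$ we get $\sum_{j\ge1}\theta^{2j}a_{2j}(f)=0$. Hence all $a_{2j}(f)$ with $j\geq1$ vanish, and the even part $f^{\rm ev}$ equals $a_0(f)$ on $[-2,2]$. For $1<\theta<\theta_*$ we then get $f^{\rm ev}(\theta+1/\theta)=a_0(f)$.

So $f^{\rm ev}$ is constant on $[-\bar\lambda,\bar\lambda]$, and $\zeta(f)=\zeta(f^{\rm ev})=0$. By the Hahn–Banach theorem, $\zeta$ lies in the closed span. ∎

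## 7 Proofs of Main Results

### 7.1 Distinguishability Proofs

**Proof of Theorem 5.** Combine (6.5) with Proposition 11 and take odd parts. Since $\mathsf M_n$ is even,
$$\mathsf S(X)^{\rm odd}\Rightarrow\Sigma_\Theta^{\rm odd}+\sum_{\ell\text{ odd}}\sqrt{2\ell}\,Z_\ell a_\ell .\tag{7.1}$$
If $f$ vanishes on $[-2,2]$, every $a_\ell(f)$ vanishes. Only the point masses in $\Sigma_\Theta$ remain. ∎

**Proof of the upper bound in Theorem 1.** We may assume $\Delta>0$. Multiply $T_\ell$ by a smooth, even, compactly supported cutoff that equals $1$ on an interval containing $[-2,2]$ and the supports of $\Sigma_\Theta$ and $\Sigma_{\Theta'}$. Call the result $\tilde T_\ell$. By (7.1), under either hypothesis the statistic
$$\sum_{\ell\le L,\ \ell\text{ odd}}\frac{\pi_\ell}{2\ell}\operatorname{tr}\tilde T_\ell(X)$$
is asymptotically Gaussian with variance $\Delta_L^2=\sum_{\ell\le L,\ \ell\text{ odd}}\pi_\ell^2/(2\ell)$. The two means differ by $\Delta_L^2$.

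The statistic is a bounded linear functional of $\mathsf S(X)$. For large $L$, thresholding at the midpoint therefore has limiting error $2\Phi(-\Delta_L/2)+O_L(\epsilon)$. Let $\epsilon\downarrow0$ and then $L\to\infty$. ∎

**Proof of Proposition 4.** We use [TY21, Theorem A]. For i.i.d. bounded, centered, unit-variance weights on and above the diagonal, and $d\to\infty$, it states that
$$\frac{\|H\|}{\vartheta+1/\vartheta}\to1,\qquad\vartheta^2=\max\{1,\max_x\|H\mathbf e_x\|^2-1\}.$$
Replacing our diagonal weights by copies of $\omega$ changes $H$ by $O(d^{-1/2})$ in norm. Chernoff's bound gives $\mathbb P(\|H\mathbf e_x\|^2\ge\alpha)\le e^{-dI(\alpha)}$. A union bound then yields $\|H\|\le\bar\lambda+o(1)$ in probability.

Apply (6.5) to a narrow nonnegative bump at $\theta_i+1/\theta_i$. It shows that $X$ has an eigenvalue arbitrarily close to this point, whose modulus exceeds $\bar\lambda$. Inequality (2.1) supplies the margin. ∎

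### 7.2 Impossibility Proofs

**Proof of the lower bound in Theorem 1.** We may assume $\Delta<\infty$. Proposition 14 gives $\Sigma_\Theta^{\rm ev}\in\mathcal G$. With (6.5) and Proposition 11, this yields
$$\mathsf S(X)\simeq\mathsf S(H)+\Sigma_\Theta^{\rm odd}\simeq\mathsf M_n+\mathsf Z+\Sigma_\Theta^{\rm odd}.\tag{7.2}$$
The same holds for $\Theta'$. Next,
$$\Sigma_\Theta^{\rm odd}-\Sigma_{\Theta'}^{\rm odd}=\sum_{\ell\text{ odd}}\pi_\ell a_\ell .$$
Indeed, the series converges because $\pi_\ell=O(\sqrt\ell)$ for odd $\ell$, and the two compactly supported sides agree on every $T_k$.

Thus the right sides of (7.2) for $\Theta$ and $\Theta'$ differ by shifting each $Z_\ell$, $\ell$ odd, by $\pi_\ell/\sqrt{2\ell}$. This Gaussian shift has length $\Delta$, and hence total variation distance $1-2\Phi(-\Delta/2)$. Adding the independent element $\mathsf M_n$ cannot increase that distance. So $\limsup_nD_\epsilon\le1-2\Phi(-\Delta/2)$ for every $\epsilon>0$. ∎

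**Proof of Theorem 3.** For (a), it suffices to show that $\mathsf S(X)\simeq\mathsf S(H)+\eta$ for some $\eta$ vanishing on the subspace in question. Such a translation preserves $S$ and $S^\epsilon$. For $\mathcal F_{\rm ev}$, this is (7.2).

For $\mathcal F_+$, write $\Sigma_\Theta(f)=\int f'\,d\xi$ as in Lemma 10, and set
$$\zeta(f)=\int_{(0,\infty)}(f'(x)-f'(-x))\,d\xi(x).$$
This functional is even and compactly supported in $[-\bar\lambda,\bar\lambda]$, so it belongs to $\mathcal G$. It agrees with $\Sigma_\Theta$ on $\mathcal F_+$. Take $\eta=\Sigma_\Theta-\zeta$.

For (b), take $K,H,H'$ from Lemma 12 with $\theta=\theta_1$, and put $\lambda=\theta+1/\theta$. By interlacing, the functions
$$N_X-N_H,\qquad N_H-N_K,\qquad N_{H'}-N_K$$
take values in $\{0,1\}$ on $(0,\infty)$. By Lemma 10, (6.5) and (6.7), they converge weakly, as finite measures, to limits whose densities on $(2,\infty)$ are $\mathbf 1_{(2,\lambda)}$, $0$ and $\mathbf 1_{(2,\lambda)}$.

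Their integrals over $(2,\lambda)$ and $(\lambda,\infty)$ therefore converge. As their values lie in $[0,1]$, the convergence holds in $L^1(2,\infty)$. Hence
$$\sum_i\big|\max\{\lambda_i(X),2\}-\max\{\lambda_i(H'),2\}\big|=\int_2^\infty|N_X-N_{H'}|\to0 .$$
Finally, the spectrum of $H'$ can be coupled to equal a null spectrum with probability $1-o(1)$. ∎

**Proof of Theorem 6(a).** Here $\Sigma_\Theta=\sum_{\ell\geq1}\pi_\ell a_\ell$ with $|\pi_\ell|\le r$. Choose $L\geq2$ so that the terms with $\ell>L$ sum to an element of norm less than $\epsilon/2$. Lemma 16 in the appendix gives $\pi_2a_2\in\mathcal G$. The remaining terms shift finitely many Gaussian coordinates in Proposition 11. As in the proof of Theorem 1,
$$\liminf_n\operatorname{err}_n(\epsilon)\ge2\Phi\Big(-\frac12\Big(\sum_{\ell\le L,\ \ell\ne2}\frac{\pi_\ell^2}{2\ell}\Big)^{1/2}\Big)>0 .\qquad∎$$

**Proof of Theorem 6(b).** We imitate the spikes by loops on isolated vertices.

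*Compactness.* Suppose a noise matrix $Y$, independent of the spikes, is invariant in law under conjugation by signed permutations, and $\mathbb E\operatorname{tr}Y^2\le2n$. Then $\mathbb E[\|Yu_i\|^2\mid u_i]\le2\|u_i\|^2$. For large $n$, the measure in (6.4) therefore satisfies $\int(1+x^2)\,d|\xi_n|\le R$ with probability at least $1/2$, where $R$ depends only on $\Theta$.

Such measures have uniformly bounded and uniformly Lipschitz Fourier transforms. By (6.1), the corresponding shifts lie in a fixed compact set $\mathcal K\subset\mathcal F^*$.

Apply Lemma 13 to $s\mapsto\delta_s-\delta_0$. It shows that finite sums $\sum_j(\delta_{s_j}-\delta_{t_j})$ are dense in $\mathcal F^*$. Choose a finite $\epsilon/2$-net for $\mathcal K$ of the form
$$\sum_{j=1}^k(\delta_{s_j^{(m)}}-\delta_{t_j}),\qquad m=1,\dots,M .$$
Adding cancelling terms lets us use the same $\mathbf t=(t_j)$ for every $m$.

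*Planting loops.* Choose distinct vertices $x_1,\dots,x_k$ uniformly. Let $H_{\mathbf t}$ be $H$ conditioned on each $x_j$ having a loop, no other edge, and $|H_{x_jx_j}-t_j|<\delta$. This event has probability at least $cn^{-k}$.

The density of $H_{\mathbf t}$ with respect to $H$ is thus at most $C(\sum_xA_{xx})^k$, which is bounded in $L^2$. So events of vanishing probability for $H$ have vanishing probability for $H_{\mathbf t}$, with or without independent spikes. The same holds for each $H_{\mathbf s^{(m)}}$.

Couple these matrices using the same vertices and the same remaining block, and take $\delta$ small. The compactness step applies to $Y=H_{\mathbf t}$. Hence, with probability at least $1/2$, the spiked version of $H_{\mathbf t}$ is at distance less than $\epsilon$ from some $H_{\mathbf s^{(m)}}$.

Suppose tests $S_n$ had vanishing error along a subsequence. With high probability, the first spectrum would lie in $S_n$, while none of the finitely many others would lie in $S_n^\epsilon$. This is a contradiction. ∎

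## References

- [AB23] F. Augeri and A. Basak. Large deviations of the largest eigenvalue of supercritical sparse Wigner matrices. arXiv:2304.13364.
- [ADK21] J. Alt, R. Ducatez and A. Knowles. Extremal eigenvalues of critical Erdős–Rényi graphs. *Ann. Probab.* 49, 2021.
- [ASV25] U. Adomaityte, G. Sicuro and P. Vivo. Sparse corruption in low-rank matrix inference: the PCA benchmark. arXiv:2511.11927.
- [AZ06] G. Anderson and O. Zeitouni. A CLT for a band matrix model. *Probab. Theory Related Fields* 134, 2006.
- [BBP05] J. Baik, G. Ben Arous and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33, 2005.
- [BM17] D. Banerjee and Z. Ma. Optimal hypothesis testing for stochastic block models with growing degrees. arXiv:1705.05305.
- [CL19] H. W. Chung and J. O. Lee. Weak detection of signal in the spiked Wigner model. *ICML*, 2019.
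- [DFW26a] I. Dumitriu, JD Flynn and Z. Wang. BBP phase transition for a doubly sparse deformed model. arXiv:2603.04832.
- [DFW26b] I. Dumitriu, JD Flynn and Z. Wang. Distinguishability and recovery for a doubly sparse spiked Wigner model. arXiv:2610.23033.
- [GHLZ26] R. Geng, Z. He, D.-Z. Liu and G. Zou. BBP transition for deformed inhomogeneous random matrices. arXiv:2610.24796.
- [MRZ15] A. Montanari, D. Reichman and O. Zeitouni. On the limitation of spectral methods: from the Gaussian hidden clique problem to rank-one perturbations of Gaussian tensors. *NeurIPS*, 2015.
- [ST12] M. Shcherbina and B. Tirozzi. Central limit theorem for fluctuations of linear eigenvalue statistics of large random graphs. Diluted regime. arXiv:1111.5492.
- [Str65] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 1965.
- [TY21] K. Tikhomirov and P. Youssef. Outliers in spectrum of sparse Wigner matrices. *Random Structures Algorithms* 58, 2021.

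## A Appendix

### A.1 Flipping One Sign

**Lemma 15.** Let $K$ be real symmetric, let $e=\{x,y\}$ with $x\ne y$, and put $\psi(h)=\operatorname{tr}e^{it(K+hE_e)}$. Then
$$\Big|\frac{\psi(h)-\psi(-h)}2-2ith\,(e^{itK})_{xy}\Big|\le2t^2(h^2+|t||h|^3)\int_0^1|(e^{istK})_{xy}|\,ds .$$

**Proof.** By complex conjugation we may take $t\ge0$. Let $g_h(s)$ be the $\{x,y\}$ block of $e^{is(K+hE_e)}$, which has norm at most $1$. Put
$$\sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\tau=\operatorname{diag}(1,-1),$$
and let $*$ denote convolution on $[0,\infty)$. Duhamel's formula gives
$$g_h=g_0+ih\,g_0*\sigma g_h=g_0+ih\,g_h*\sigma g_0 .$$
Since $\tau\sigma\tau=-\sigma$, the function $\tilde g_h=\tau g_{-h}\tau$ satisfies the first equation with $\tilde g_0$ in place of $g_0$. So $\eta_h=g_h-\tilde g_h$ satisfies
$$\eta_h-ih\,g_0*\sigma\eta_h=\gamma,\qquad\gamma:=\eta_0+ih\,\eta_0*\sigma\tilde g_h .$$
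The second Duhamel equation solves this as $\eta_h=\gamma+ih\,g_h*\sigma\gamma$. Consequently
$$\|\eta_h(t)-\eta_0(t)\|\le(2|h|+h^2t)\int_0^t\|\eta_0(s)\|\,ds,\qquad\eta_0(s)=2(e^{isK})_{xy}\,\sigma .$$
Finally, $\frac{d}{dh}[\psi(h)-\psi(-h)]=2it\,\eta_h(t)_{12}$. Integrating in $h$ proves the claim. ∎

### A.2 Imitating the Second Mode

**Lemma 16.** If $d\to\infty$, then $\mathbb Ra_2\subset\mathcal G$.

**Proof.** Fix $c>0$ and put $M=\lfloor cd\rfloor$. Starting from $H_0=H$, add $M$ off-diagonal edges one at a time, obtaining $H_1,\dots,H_M$. Each new edge is uniform among the pairs not yet in the mask, and has an independent weight $h_k$ distributed as $\omega/\sqrt d$.

The original edge count is binomial, with standard deviation of order $\sqrt{nd}\gg M$. So $H_k$ is within $o(1)$ of $H$ in total variation, uniformly in $k\le M$. We may restrict to the event that half of all pairs remain available throughout, which is determined by the original mask and has probability $1-o(1)$.

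Let $\{x,y\}$ be the $k$th new edge and $V(s)=e^{isH_{k-1}}$. By Taylor's formula, the $k$th increment of $\operatorname{tr}\chi_t$ is
$$2ith_kV(t)_{xy}-t^2h_k^2\int_0^1[V(st)_{xx}V(t-st)_{yy}+V(st)_{xy}V(t-st)_{xy}]\,ds+O(|th_k|^3).$$
Unitarity gives $\mathbb E|V(s)_{xy}|^2\le C/n$. The first terms are martingale differences, so their sum has second moment $O(t^2/n)$.

After removing them, the $k$th increment is at most $t^2h_k^2$ in modulus. Also $\sum_kh_k^2\to c$ and $\sum_k|h_k|^3\to0$. By Lemma 8(a) and the total variation bound, $V(s)_{xx}$ and $V(s)_{yy}$ tend in $L^1$ to $\hat\rho(s)=\int\chi_s\,d\rho$, uniformly in $k$. The total increment therefore tends to
$$-ct^2\int_0^1\hat\rho(st)\hat\rho(t-st)\,ds=ct\hat\rho'(t)=c\int x\chi_t'(x)\,d\rho=2c\,a_2(\chi_t).$$
The first equality is the Catalan recursion, and the last is integration by parts.

Dominated convergence in (6.1) gives $\mathsf S(H_M)-\mathsf S(H)\to2ca_2$. Hence $2ca_2\in\mathcal G$, and the group property gives the negative multiples. ∎
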